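# Polynomial-Time Inference on Typical Evidence in Locally Stable Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound for removing arcs from a Bayesian belief network is useful only if the divergences of all removed arcs have a small sum. We show that local conditions can suffice for inference with arbitrarily small error. Our networks have binary variables and assessments bounded below by an inverse polynomial, and the evidence is drawn from the network. The depth of the network and the set of observed variables are arbitrary.

The main theorem states that the posterior can be sampled in polynomial time if, in every initial segment of the network, Gibbs sampling forgets a change of one variable in a typical configuration quickly enough. The same conclusion holds for all evidence sets at once if, in every initial segment, a matrix of odds ratios has largest eigenvalue at most $1-1/\mathrm{poly}(n)$ outside an event of sufficiently small inverse polynomial probability. For assessments given by circuits, the threshold 1 is sharp if one-way functions exist. For bounded in-degree and assessments bounded below by a constant, it suffices that the divergence is below a small constant at each vertex and below a small multiple of $1/\log n$ at each pair of vertices.

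## 1 Introduction

Belief networks are used for diagnosis and prediction in domains with many interacting variables. Exact inference on them is NP-hard [5], and so is approximate inference [6]. Most practical methods therefore either simplify the network or simulate it.

For simplification, Kjaerulff [16] and van Engelen [10] measure a dependency by the Kullback-Leibler divergence caused by its removal. Van Engelen shows that these divergences add up over arcs with distinct heads, and that their sum controls the posterior error unless the evidence is improbable. The sum grows with the network, however. A large network in which every part is nearly independent of the rest obtains no guarantee.

For simulation, the bounded-variance algorithm [7] takes polynomial time on networks without extreme probabilities, provided that few variables are observed. Gibbs sampling can handle much evidence, but it may settle in one region and miss another. The usual criteria that exclude this, such as path coupling [4] and Bochner inequalities [3], impose a condition at every configuration, including those that the network hardly ever generates.

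In this paper we show that it is enough to examine the configurations that the network does generate, when the evidence is drawn from the network as well. There are three results.

Firstly, local stability implies global correctness. Suppose that in each initial segment of a positive network, a sampler started at a typical configuration quickly forgets a change of one variable. Then the posterior can be sampled in polynomial time (Theorem 3.5 and Corollary 3.6). The reason is that a bottleneck in a belief network cannot arise suddenly. It must pass through a moderate depth in some initial segment, where it is locally visible.

Secondly, a single eigenvalue test on forward samples certifies efficient inference for every evidence set (Theorem 4.3). The threshold in this test cannot be raised if one-way functions exist (Theorem 4.5).

Finally, for positive networks of bounded in-degree, the bound on the total divergence can be replaced by bounds at single vertices and at pairs of vertices (Theorem 4.4). The error can then be made as small as any inverse polynomial, even though the total divergence is unbounded.

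Section 2 fixes the notation. Section 3 describes the sampler and bounds its error. Section 4 derives the eigenvalue test, applies it to arc removal, and establishes its limits. Section 5 compares the results with earlier work.

## 2 Preliminaries

### 2.1 Bayesian Belief Networks

As in [10], variables are binary. We write their values as $\pm1$ and use natural logarithms.

**Definition 2.1** A *belief network* $B=(G,\Gamma)$ consists of an acyclic digraph $G$ on the vertices $1,\dots,n$, numbered in topological order, and assessment functions $\gamma_i(s\mid x)$. The function $\gamma_i$ gives the probability that $X_i=s$ and depends on $x$ only through the parent set $\pi(i)$. The $j$th *initial segment* has the distribution
$$\Pr\nolimits_j(x_1,\dots,x_j)=\prod_{i\le j}\gamma_i(x_i\mid x),$$
and $\Pr=\Pr_n$. For $0<\beta\le\frac12$, the network is *$\beta$-positive* if all assessments are at least $\beta$.

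Assessment functions may be tables or circuits. Our algorithm only evaluates them.

**Definition 2.2** Let $E$ be a set of vertices, the *evidence set*. Suppose that an algorithm, given values $y$ for $E$, outputs a configuration of the other variables with distribution $\nu_y$. Its *mean error* is
$$\sum_y\Pr(y)\,\bigl\|\nu_y-\Pr(\cdot\mid y)\bigr\|_{TV}.$$

With mean error $\varepsilon$, averaging $O(\varepsilon^{-2})$ runs estimates any given posterior probability with mean absolute error $O(\varepsilon)$. Throughout, $0<\varepsilon\le1$.

Given $E$, let $X$ be drawn from $\Pr$. We write $Y_j$ for its observed coordinates up to $j$, and $H_j=\{1,\dots,j\}\setminus E$. Let $\mu_j$ be the distribution of $X_{H_j}$ given $Y_j$. It is a random distribution, and $\mu_n$ is the posterior of interest.

### 2.2 Markov Chains and Random Matrices

Let $\mu$ be a positive distribution on $\{-1,1\}^H$ with $|H|\le n$. Write $x^u$ for $x$ with coordinate $u$ flipped, and $\nabla_uf(x)=f(x^u)-f(x)$. An unordered pair $\{x,x^u\}$ is an *edge*. We give edges one of two *conductances*, the harmonic or the geometric:
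$$c^{\rm har}(x,x')=\frac{2\mu(x)\mu(x')}{\mu(x)+\mu(x')},\qquad c^{\rm geo}(x,x')=\sqrt{\mu(x)\mu(x')}.$$
Either choice $c$ defines a reversible chain in continuous time that moves from $x$ to $x'$ at rate $c(x,x')/\mu(x)$. We denote its generator by $L$ and its semigroup by $P_t$. The harmonic chain is the *Gibbs sampler*, which resamples each variable at rate 2 from its conditional distribution. The geometric chain serves only in the analysis.

With sums taken over edges, put
$$\mathcal E(f)=\sum c(x,x')(f(x)-f(x'))^2,\qquad W(f)=\sum c(x,x')\,|f(x)-f(x')|.$$
The *boundary* of a set $U$ is $\partial_\mu U=W(1_U)$. For $0\le f\le1$ we use three standard properties.

- The coarea formula states that $W(f)=\int_0^1\partial_\mu\{f>\theta\}\,d\theta$.
- The spectral theorem gives $\frac{d}{dt}\mathcal E(P_tf)=-2\mu((LP_tf)^2)$ and $\mathcal E(P_tf)\le 1/(8et)$.
- We have $c^{\rm har}\le c^{\rm geo}$ and $(c^{\rm geo})^2=c^{\rm har}\cdot\frac12(\mu(x)+\mu(x'))$. The last factor sums to at most $n/2$ over all edges. By Cauchy-Schwarz, for either conductance,
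$$W(f)\le\sqrt{n\,\mathcal E^{\rm har}(f)/2}\le\sqrt{n\,\mathcal E^{\rm geo}(f)/2}.\tag{1}$$

We write $\|M\|$ for the operator norm of a matrix, and $\lambda(M)$ for the largest eigenvalue of a symmetric matrix. The following result is due to Bandeira and van Handel [1].

**Proposition 2.3** *Let $Z$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians with variances $\sigma_{uv}^2$. Put $\sigma^2=\max_u\sum_v\sigma_{uv}^2$ and $\sigma_*=\max_{u,v}\sigma_{uv}$. Then $\mathbb E\|Z\|\le C(\sigma+\sigma_*\sqrt{\log n})$ for an absolute constant $C$.*

## 3 Sampling a Posterior by Adding Vertices

In this section we first determine what a single new vertex can do to the bottlenecks of a posterior. We then bound the error that accumulates over the whole network. All lemmas hold for both conductances.

### 3.1 The Sequential Sampler

**Definition 3.1** The *sequential sampler* with parameter $t$ visits $j=1,\dots,n$ in order. If $j\notin E$, it draws $x_j$ from $\gamma_j(\cdot\mid x)$. If $j\in E$, it sets $x_j$ to the observed value and runs the Gibbs sampler for $\mu_j$ during time $t$, starting from the current configuration.

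One Gibbs update takes $O(n)$ evaluations of assessment functions. The danger for this sampler is a set that has substantial probability, as does its complement, but has a small boundary.

**Definition 3.2** The *balance* of a set $U$ is $b_\mu(U)=\min\{\mu(U),1-\mu(U),\frac13\}$. The *bottleneck mass at depth $K$* and the *residual at time $T$* are
$$\Phi_K(\mu)=\max_U\bigl(b_\mu(U)-K\,\partial_\mu U\bigr),\qquad \rho_T(\mu)=\max_{0\le f\le1}W(P_Tf).$$

The bottleneck mass is a global quantity. The residual is local, since it only compares chains that start at adjacent configurations. For a general distribution, the residual can be tiny while the bottleneck mass is large, because the chain may mix well inside each of two distant regions.

### 3.2 Adding a Single Vertex

Adding a vertex may deepen a bottleneck by a factor $1/\beta$. The next lemma shows that, apart from this, it does not increase the expected bottleneck mass at all.

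**Lemma 3.3** *Let $B$ be $\beta$-positive and let $K\ge1$. Then for every evidence set and every $j\ge1$,*
$$\mathbb E\bigl[\Phi_{K/\beta}(\mu_j)\mid Y_{j-1}\bigr]\le\Phi_K(\mu_{j-1}).$$

**Proof.** Fix $Y_{j-1}$ and write $\mu=\mu_{j-1}$. Both conductances are increasing and homogeneous of degree one in the two probabilities. We distinguish two cases.

*The vertex $j$ is not observed.* Then $\mu_j(x,s)=\mu(x)\gamma_j(s\mid x)$. Let $U$ be any set of pairs $(x,s)$, and let $U_+$ and $U_-$ be its slices at $s=1$ and $s=-1$. Put $\Delta=\mu(U_+\triangle U_-)$. Since $|\mu_j(U)-\mu(U_+)|\le\Delta$, we have
$$b_{\mu_j}(U)\le b_\mu(U_+)+\Delta.$$
Counting the boundary edges inside the slice $s=1$ and those between the slices gives
$$\partial_{\mu_j}U\ge\beta\,\partial_\mu U_++\beta\Delta.$$
As $K\ge1$, it follows that $b_{\mu_j}(U)-(K/\beta)\partial_{\mu_j}U\le\Phi_K(\mu)$.

*The vertex $j$ is observed.* It takes the value $s$ with probability $p_s=\sum_x\mu(x)\gamma_j(s\mid x)$. In that case $\mu_j$ equals $\mu^s(x)=\mu(x)\gamma_j(s\mid x)/p_s$. Thus $\mu=\sum_sp_s\mu^s$, and $p_s\,\partial_{\mu^s}U\ge\beta\,\partial_\mu U$ for every $U$.

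Let $U_s$ attain the maximum in $\Phi_{K/\beta}(\mu^s)$. The sets $U_+$ and $U_-$ divide the configurations into at most four cells. For any distribution $\nu$ define
$$g(\nu)=\min\Bigl\{\tfrac13,\ 1-\max_{C\text{ a cell}}\nu(C)\Bigr\}.$$
Every cell lies in $U_s$ or in its complement, so $b_{\mu^s}(U_s)\le g(\mu^s)$. Furthermore, $g$ is concave. Hence
$$\sum_sp_s\,b_{\mu^s}(U_s)\le g(\mu).$$

There is a union $U$ of cells with $b_\mu(U)=g(\mu)$. If the largest cell has probability at least $\frac13$, take that cell. Otherwise, collect cells until their probability first reaches $\frac13$; it is then below $\frac23$. Every boundary edge of $U$ is a boundary edge of $U_+$ or of $U_-$, so
$$\partial_\mu U\le\sum_s\partial_\mu U_s\le\frac1\beta\sum_sp_s\,\partial_{\mu^s}U_s.$$
The last two displays give $\sum_sp_s\Phi_{K/\beta}(\mu^s)\le b_\mu(U)-K\partial_\mu U\le\Phi_K(\mu)$. □

The concavity step is where we use that the evidence is drawn from the network. Iterating the lemma by itself would lead to depth $\beta^{-n}$. A small residual allows us to return to a fixed depth after every step.

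**Lemma 3.4** *For every positive $\mu$ and all $T,K>0$,*
$$\Phi_{2T}(\mu)\le\Phi_K(\mu)+K\rho_T(\mu).$$

**Proof.** Let $U$ be any set, and put $h=P_T1_U$ and $U_\theta=\{h>\theta\}$. The quantity $\mu|h-1_U|$ is the probability that the stationary chain is on different sides of $U$ at times $0$ and $T$. The expected number of boundary crossings in this period is $2T\partial_\mu U$. Therefore
$$\int_0^1\mu(U_\theta\triangle U)\,d\theta=\mu|h-1_U|\le2T\,\partial_\mu U.$$
Since $b_\mu(U)\le b_\mu(U_\theta)+\mu(U_\theta\triangle U)$, the coarea formula yields
$$b_\mu(U)-2T\partial_\mu U\le\int_0^1b_\mu(U_\theta)\,d\theta\le\Phi_K(\mu)+K\,W(h).$$
Finally, $W(h)\le\rho_T(\mu)$. □

### 3.3 The Error of the Sampler

The two lemmas combine into the main theorem.

**Theorem 3.5** *Let $B$ be $\beta$-positive, let $E$ be any evidence set, and let $T\ge1$. Suppose that for one of the two conductances,*
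$$\mathbb E\,\rho_T(\mu_j)\le\frac{\varepsilon\beta^2}{3n^2T}\qquad\text{for all }j.$$
*Then the sequential sampler with $t=n^3T^2/(\beta\varepsilon)^2$ has mean error at most $\varepsilon$. Its expected number of Gibbs updates is at most $2n^5T^2/(\beta\varepsilon)^2$.*

**Proof.** Lemma 3.4 with $K=2T/\beta$, followed by Lemma 3.3, gives
$$\mathbb E\,\Phi_{2T}(\mu_j)\le\mathbb E\,\Phi_{2T}(\mu_{j-1})+\frac{2T}\beta\,\mathbb E\,\rho_T(\mu_j).$$
The distribution $\mu_0$ lives on one point, so $\Phi_{2T}(\mu_0)=0$. Consequently
$$\mathbb E\,\Phi_{2T}(\mu_j)\le\frac{2\varepsilon\beta}{3n}\qquad\text{for all }j.\tag{2}$$

Now let $j\in E$, and let $Q$ be the kernel of the Gibbs sampler for $\mu_j$ run during time $t$. The function $f=\beta\mu_{j-1}/\mu_j$ takes values in $[0,1]$. Put $h=Qf$. By reversibility, $\mu_{j-1}Q$ has density $h/\beta$ with respect to $\mu_j$. By (1),
$$W(h)\le\sqrt{\frac n{16et}}\le\frac{\beta\varepsilon}{6nT}.$$
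Every set $U$ satisfies $\mu_j|1_U-\mu_j(U)|=2\mu_j(U)(1-\mu_j(U))\le2b_{\mu_j}(U)$. Integrating over the level sets of $h$, we find
$$\|\mu_{j-1}Q-\mu_j\|_{TV}=\frac{\mu_j|h-\mu_j(h)|}{2\beta}\le\frac{\Phi_{2T}(\mu_j)+2T\,W(h)}\beta.$$
By (2), the expectation of the right-hand side is at most $\varepsilon/n$.

For $j\notin E$, the step of the sampler maps $\mu_{j-1}$ to $\mu_j$ exactly. Markov kernels do not increase total variation distance, so the errors of the $n$ steps add up to at most $\varepsilon$ in expectation. Each step makes at most $2nt$ updates on average. □

For the Gibbs sampler the hypothesis has a direct meaning. Draw $X$ from the network and keep its first $j$ coordinates. Obtain $X'$ by one Gibbs update for $\mu_j$ at a variable $u\in H_j$. Consider the total variation distance at time $T$ between the Gibbs samplers for $\mu_j$ started at $X$ and at $X'$. Let $h_T$ be its expectation, maximized over $j$ and $u$.

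**Corollary 3.6** *If $B$ is $\beta$-positive, $T\ge1$ and $T\,h_T\le\varepsilon\beta^2/(3n^3)$, then the conclusion of Theorem 3.5 holds.*

**Proof.** For the harmonic conductance, $W(P_Tf)$ is the sum over $u$ of the expected absolute change in $P_Tf$ under one stationary Gibbs update at $u$. Hence $\mathbb E\rho_T(\mu_j)\le n\,h_T$. □

Any coupling of the two chains bounds $h_T$ by the probability that they have not met. The hypothesis can therefore be certified by simulation, without knowledge of the posterior.

## 4 Approximation Schemes

### 4.1 A Static Test

We now give a condition that can be checked before the evidence set is known.

**Definition 4.1** For a positive distribution $\mu$ and a configuration $x$, the *interaction matrix* $M_\mu(x)$ has zero diagonal and entries
$$M_\mu(x)_{uv}=\left(\frac{\mu(x)\,\mu(x^{uv})}{\mu(x^u)\,\mu(x^v)}\right)^{1/4}-1\qquad(u\ne v),$$
where $x^{uv}=(x^u)^v$. For a belief network we abbreviate $M_{\Pr_j}$ to $M_j$.

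Computing $M_j(x)$ requires only products of assessments. The next lemma adapts the Bochner identity of [3] to allow exceptional configurations.

**Lemma 4.2** *Let $0<\kappa\le1$ and let $\delta=\mu\{x:\lambda(M_\mu(x))>1-\kappa\}$. For the geometric conductance,*
$$\rho_T(\mu)\le\frac n2e^{-2\kappa T}+n^{3/2}\kappa^{-1/2}\delta^{1/8}.$$

**Proof.** Call $x$ *bad* if $\lambda(M_\mu(x))>1-\kappa$, and *good* otherwise. Let $0\le f\le1$ and define
$$\xi_u(x)=\sqrt{\mu(x^u)}\,\nabla_uf(x),\qquad R_{uv}(x)=\bigl(\mu(x)\mu(x^u)\mu(x^v)\mu(x^{uv})\bigr)^{1/4}.$$
Then $\mu((Lf)^2)=\sum_x(\sum_u\xi_u(x))^2$.

For $u\ne v$, the function $R_{uv}$ is constant on each square $\{x,x^u,x^v,x^{uv}\}$. The sum of $\nabla_uf\,\nabla_vf$ over the four corners equals $(\nabla_u\nabla_vf)^2$, which is nonnegative. Hence $\mu((Lf)^2)\ge\sum_xq(x)$, where
$$q=\Bigl(\sum_u\xi_u\Bigr)^2-\sum_{u\ne v}R_{uv}\nabla_uf\,\nabla_vf=|\xi|^2-\xi^{\mathsf T}M_\mu\,\xi.$$

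At a bad configuration, the first expression gives $q\ge-\sum_{u\ne v}R_{uv}$. By Hölder's inequality, the sum of $R_{uv}$ over the bad configurations is at most $\delta^{1/4}$.

At a good configuration, the second expression gives $q\ge\kappa|\xi|^2$. An edge $\{x,x'\}$ with two good ends contributes $(\mu(x)+\mu(x'))(f(x)-f(x'))^2$ to the sum of $|\xi|^2$. This is at least twice its contribution to $\mathcal E(f)$. By Cauchy-Schwarz, the edges with a bad end have total conductance at most $n\sqrt\delta$. Altogether,
$$\mu((Lf)^2)\ge2\kappa\bigl(\mathcal E(f)-n\sqrt\delta\bigr)-n(n-1)\delta^{1/4}\ge2\kappa\,\mathcal E(f)-2n^2\delta^{1/4}.$$

Applying this to $P_tf$ gives $\frac d{dt}\mathcal E(P_tf)\le-4\kappa\,\mathcal E(P_tf)+4n^2\delta^{1/4}$. Since $\mathcal E(f)\le n/2$, we obtain
$$\mathcal E(P_Tf)\le\frac n2e^{-4\kappa T}+\frac{n^2\delta^{1/4}}\kappa.$$
The lemma now follows from (1). □

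**Theorem 4.3** *Let $B$ be $\beta$-positive, let $0<\kappa\le1$, and put $N=n/(\beta\kappa\varepsilon)$. Suppose that*
$$\Pr\bigl(\lambda(M_j(X))>1-\kappa\bigr)\le N^{-48}\qquad\text{for all }j.$$
*Then for every evidence set, the sequential sampler attains mean error at most $\varepsilon$ with an expected number of $O\bigl(n^5\log^2N/(\beta\kappa\varepsilon)^2\bigr)$ Gibbs updates.*

**Proof.** Conditioning on $Y_j$ does not change odds ratios, so $M_{\mu_j}(X_{H_j})$ is a principal submatrix of $M_j(X)$. The quantity $\delta$ of Lemma 4.2 for $\mu_j$ therefore has expectation at most $N^{-48}$. Take $T=3\kappa^{-1}\log N$, which is at least 1 because $N\ge2$. By Jensen's inequality,
$$\mathbb E\,\rho_T(\mu_j)\le\tfrac32\,n^{3/2}\kappa^{-1/2}N^{-6}.$$
Using $n^{7/2}/(\varepsilon\beta^2\kappa^{3/2})\le\beta^2N^4\le N^4/4$, we get
$$\frac{3n^2T}{\varepsilon\beta^2}\,\mathbb E\,\rho_T(\mu_j)\le\frac{27}8\cdot\frac{\log N}{N^2}<1.$$
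Thus Theorem 3.5 applies. □

The hypothesis can be certified, with high statistical confidence, by finding no violation in polynomially many forward samples. One such evaluation covers all $2^n$ evidence sets. The initial segments cannot be left out of the test, as the following example shows.

**Example 1** Let $n$ be odd. Let $\Pr$ be the equal mixture of the product distributions with all means $\frac12$ and all means $-\frac12$. This is a $\frac14$-positive network on the complete acyclic digraph, and $\Pr(x)$ is proportional to $3^{S/2}+3^{-S/2}$, where $S=\sum_ix_i$.

The entries of $M_n(x)$ are $O(3^{-|S|})$. So $\|M_n(X)\|$ is exponentially small, except with exponentially small probability. Nevertheless, the set $\{S>0\}$ has probability $\frac12$ and an exponentially small boundary. The test finds this bottleneck while it is still shallow. If the first 20 variables sum to zero, then $M_{20}$ contains a $10\times10$ principal block whose off-diagonal entries exceed $0.13$, so $\lambda(M_{20})>1$. ◇

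### 4.2 Restoring Removed Arcs

Let $A$ be any set of arcs. The network $B_A$ is obtained by removing them and replacing each $\gamma_i$ by $\gamma_i'$, the conditional distribution under $\Pr$ of $X_i$ given its remaining parents. Write $\Pr_A$ for its distribution and $M_j^A$ for its interaction matrices. With $I$ the Kullback-Leibler divergence, the chain rule gives
$$I(\Pr,\Pr\nolimits_A)=\sum_iw_i,\qquad w_i=\mathbb E\,I\bigl(\gamma_i(\cdot\mid X),\gamma_i'(\cdot\mid X)\bigr).$$
If exactly one arc of $A$ has head $i$, then $w_i$ is the weight that [10] assigns to that arc. The following theorem needs only local sums of these weights.

**Theorem 4.4** *For all $k\ge1$ and $\beta>0$ there is a constant $c>0$ with the following property. Let $B$ be $\beta$-positive with in-degree at most $k$. Let $B_A$ have out-degree at most $k$ and satisfy $\|M_j^A(x)\|\le1-\kappa$ for all $j$ and $x$, where $0<\kappa\le1$. Put $N=2n/(\beta\kappa\varepsilon)$, and suppose that for all vertices $u\neq v$,*
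$$\sum_{i:\,u\in\pi(i)}w_i\le c\kappa^2,\qquad\sum_{i:\,u,v\in\pi(i)}w_i\le\frac{c\kappa^2}{\log N}.\tag{3}$$
*Then the conclusion of Theorem 4.3 holds for the original network $B$ and every evidence set.*

One may always take for $A$ the set of all arcs. The conditions on $B_A$ then hold with $\kappa=1$, and only (3) remains.

**Proof.** Implied constants depend on $k$ and $\beta$ only, and we assume $c\le1$. Let $s_i=\max|\gamma_i-\gamma_i'|$. Every configuration of $\pi(i)$ has probability at least $\beta^k$, so Pinsker's inequality gives $s_i^2=O(w_i)$. Each $\gamma_i'$ is an average of values of $\gamma_i$ and hence at least $\beta$. Thus $\ell_i=\log(\gamma_i/\gamma_i')$ is $O(s_i)$.

Fix $j$. Let $J$ be the matrix with zero diagonal and entries $J_{uv}=\sum_{i\le j}\nabla_u\nabla_v\ell_i(X)$. We claim that $\|J\|\le\kappa/2$ with probability at least $1-N^{-48}$.

Define $S_{ui}=s_i$ if $u\in\pi(i)$, and $S_{ui}=0$ otherwise. Each column has at most $k$ nonzero entries, so Cauchy-Schwarz gives
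$$\|S\|^2\le k\max_u\sum_iS_{ui}^2=O(c\kappa^2).$$
Let $D$ be the adjacency matrix of $B_A$, so that $\|D\|\le k$. We split $J$ into three parts.

*Terms with $i\in\{u,v\}$.* In absolute value, these are bounded entrywise by a constant times $S+S^{\mathsf T}$. They contribute $O(\sqrt c\,\kappa)$ to the norm.

*Conditional means of the terms with $u,v\in\pi(i)$.* Condition on the variables before $i$, with values $x$. Let $x'$ differ from $x$ only within $\{u,v\}$. The sum $\sum_s\gamma_i(s\mid x')\ell_i(s\mid x')$ is a divergence of size $O(s_i^2)$. Moreover,
$$|\gamma_i(s\mid x)-\gamma_i(s\mid x')|\le2s_i+D_{ui}+D_{vi}.$$
Hence $\sum_s\gamma_i(s\mid x)\ell_i(s\mid x')=O(s_i^2+s_iD_{ui}+s_iD_{vi})$. The conditional mean of $\nabla_u\nabla_v\ell_i(X)$ is a signed sum of four such quantities. The matrix of summed conditional means is thus bounded entrywise by a constant times $SS^{\mathsf T}+DS^{\mathsf T}+SD^{\mathsf T}$. It also has norm $O(\sqrt c\,\kappa)$.

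*The centered terms with $u,v\in\pi(i)$.* Number the parents of each vertex. Split these terms into at most $\binom k2$ matrices according to the numbers of $u$ and $v$ in $\pi(i)$. Each matrix has the form $J'=\sum_i\zeta_iF_i$. Here $F_i$ is deterministic with ones in two symmetric positions, and the $\zeta_i$ are martingale differences with deterministic bounds $|\zeta_i|\le a_i=O(s_i)$.

A centered variable in $[-a,a]$ is dominated in convex order by a random sign times $a$. That variable is in turn dominated by $\sqrt{\pi/2}\,a\,g$, with $g$ standard Gaussian. Replace the increments in this way, from the last to the first. This gives $\mathbb E\phi(J')\le\mathbb E\phi(Z)$ for every convex $\phi$, where $Z=\sqrt{\pi/2}\sum_ia_ig_iF_i$ with independent $g_i$.

The matrix $Z$ satisfies the assumptions of Proposition 2.3. By (3), it has $\sigma^2=O(c\kappa^2)$ and $\sigma_*^2=O(c\kappa^2/\log N)$. So $\mathbb E\|Z\|=O(\sqrt c\,\kappa)$. The norm of $Z$ is a $\sqrt2\sigma_*$-Lipschitz function of its standardized entries, and Gaussian concentration gives
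$$\mathbb Ee^{\tau\|J'\|}\le\mathbb Ee^{\tau\|Z\|}\le\exp\bigl(\tau\,\mathbb E\|Z\|+\tau^2\sigma_*^2\bigr)\qquad(\tau>0).$$
Hence $\|J'\|\le\mathbb E\|Z\|+\kappa/(2k^2)$, except with probability $N^{-\Omega(1/c)}$. Adding the three parts proves the claim for small enough $c$.

Now suppose $\|J\|\le\kappa/2$, and put $M'_{uv}=e^{J_{uv}/4}-1$. We have $|e^z-1-z|\le z^2$ for $|z|\le1$, and $\sum_vJ_{uv}^2\le\|J\|^2$. Therefore
$$\|M'\|\le\|J/4\|+\|J/4\|^2\le\kappa/4.$$
Odds ratios multiply, so $M_j=M_j^A+M'+M_j^A\circ M'$, where $\circ$ is the entrywise product. The operator norm is submultiplicative for this product. We conclude that $\|M_j\|\le1-\kappa/2$, and Theorem 4.3 applies with $\kappa/2$. □

**Example 2** Suppose that every vertex has at most two parents and at most $d$ children, and that two vertices share at most one child. Let all assessments lie within $\tau\le\frac14$ of $\frac12$, and remove all arcs. Then $w_i=O(\tau^2)$. If $d\ge\log N$, condition (3) holds for $\tau$ up to a constant times $1/\sqrt d$. The depth, the tables and the evidence set are otherwise arbitrary.

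In this range the total divergence can be of order $n/d$. The influences of the co-parents on a vertex can sum to order $\sqrt d$, so a worst-case bound on their sum would require $\tau=O(1/d)$. ◇

### 4.3 Limits of the Test

Suppose that $\beta$ and $\varepsilon$ are at least inverse polynomial. Theorem 4.3 then gives polynomial time if each $\lambda(M_j)$ is at most $1-n^{-1/25}$, except with probability $\exp(-n^{1/25})$. Changing the minus sign to a plus sign makes the problem hard.

**Theorem 4.5** *Assume that one-way functions exist. Then no randomized polynomial-time algorithm has mean error at most $\frac12$ for all evidence sets and all $\frac14$-positive networks, with assessment functions given by circuits, that satisfy*
$$\Pr\bigl(\lambda(M_j(X))>1+n^{-1/25}\bigr)\le\exp(-n^{1/25})\qquad\text{for all }j.$$

**Proof.** *Construction.* Let a one-way function $F$ on $r$ bits be computed by a circuit with fan-in and fan-out at most 2, whose output gates feed no other gate. Let $m$ be an odd fourth power, polynomial in $r$ and at least twice the number of nodes. Put $\alpha=m^{-1/4}$. Replace each input by a directed path of $m$ nodes ending at that input.

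Each node $g$ receives a *group* of $m$ variables, numbered consecutively. Thus $n\le m^3$. Let $S_g$ be the sum of the group and put $z_g=S_g/(\alpha m)$. Given the earlier groups, the variables of group $g$ are independent with mean $\alpha\phi_g$, where $\phi_g\in[-1,1]$ is defined as follows.

Let $\psi$ be the odd function whose derivative is proportional to $\max(0,1-16z^2)^3$, with $\psi(\frac14)=1$. It has bounded first and second derivatives, and $\min(4z,1)\le\psi(z)\le1$ for $z\ge0$.

- At the first node of a path, $\phi_g=0$.
- At a later node of a path, $\phi_g=\psi(z_{g'})$, where $g'$ is its predecessor.
- At a gate, $\phi_g$ is the multilinear extension of the gate, evaluated at the values $\psi(z_{g'})$ of its predecessors.

The assessments are rational and computable in polynomial time, and they are at least $\frac14$. The evidence set consists of the groups of the output gates.

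*The network evaluates $F$.* By Hoeffding's inequality, $z_g$ deviates from $\phi_g$ by $\tau$ in a given direction with probability at most $\exp(-\tau^2/(2\alpha^2))$. Call a group *saturated* if $|z_g|\ge\frac14$. If the predecessors of a node are saturated, then $\phi_g=\pm1$. Its group is then saturated with that sign, except with probability $e^{-\Omega(\sqrt m)}$.

Along a path, whatever the past, the next group has $|z_g|\ge4\alpha$ with probability bounded below, by the Berry-Esseen theorem. If $|z_g|\ge\tau$ with $\tau\le\frac14$, the following group has absolute value at least $2\tau$, except with probability $\exp(-2\tau^2/\alpha^2)$. These failure probabilities sum to less than $\frac12$ over $\tau=4\alpha,8\alpha,\dots$. So every stretch of $O(\log m)$ groups reaches saturation with probability bounded below.

It follows that with probability $1-o(1)$, all inputs and gates are saturated and their signs form a correct computation of $F$. By symmetry, the vector $b(X)$ of input signs is exactly uniform.

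Given a challenge $w=F(b)$ with $b$ uniform, generate evidence by drawing the $i$th output group independently with mean $\alpha w_i$. This evidence is within total variation distance $o(1)$ of evidence drawn from the network. Its group signs equal $w$ with probability $1-o(1)$. Hence an exact posterior sample $X'$ satisfies $F(b(X'))=w$ with probability $1-o(1)$. A sampler with mean error at most $\frac12$ would invert $F$ with probability at least $\frac12-o(1)$.

*The eigenvalue bound.* Fix an initial segment. Let $m_g\ge1$ be the number of its variables in group $g$, and let $S_g$ now be their sum. Only the last group can be incomplete. With $\theta_g=\operatorname{artanh}(\alpha\phi_g)$, we have, up to an additive constant,
$$\log\Pr\nolimits_j=\sum_g\bigl(\theta_gS_g-m_g\log\cosh\theta_g\bigr).$$
Regard this as a function of real variables $S_g$. Each term involves at most three groups, and each group occurs in at most three terms. The first derivatives of $\theta_g$ are $O(1/m)$ and the second derivatives are $O(m^{-7/4})$.

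With $e_g$ the $g$th unit vector, the Hessian of term $g$ is
$$Q_g+(S_g-m_g\tanh\theta_g)\nabla^2\theta_g,\qquad Q_g=e_g\nabla\theta_g^{\mathsf T}+\nabla\theta_g\,e_g^{\mathsf T}-\frac{m_g}{\cosh^2\theta_g}\nabla\theta_g\nabla\theta_g^{\mathsf T}.$$
Except with probability $2m^2\exp(-m^{1/4}/2)$, all groups satisfy $|S_g-m_g\tanh\theta_g|\le m^{5/8}$. In that event, the second part of the Hessian has entries $O(m^{-9/8})$ within any bounded distance of $S$. The entries of $Q=\sum_gQ_g$ are $O(1/m)$ and vary by $O(m^{-7/4})$ over such distances.

Flipping $u$ changes the sum of its group $g(u)$ by $-2x_u$. Therefore, for $u\ne v$,
$$M_j(x)_{uv}=x_ux_v\,Q_{g(u)g(v)}+O(m^{-9/8}).$$
Both $M_j(x)_{uv}$ and $Q_{g(u)g(v)}$ vanish unless the two groups occur in a common term. This leaves $O(m)$ entries in each row.

Let $\xi$ be a unit vector, and put $t_g=\sum_{u\in g}x_u\xi_u$. Completing the square gives
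$$t^{\mathsf T}Q_gt\le\frac{t_g^2\cosh^2\theta_g}{m_g}\le\frac1{1-\alpha^2}\sum_{u\in g}\xi_u^2.$$
The zero diagonal of $M_j$ causes a further correction of $O(1/m)$. Summing over $g$, we obtain $\xi^{\mathsf T}M_j\xi\le1+O(m^{-1/8})$. Since $m\ge n^{1/3}$, the stated condition holds for large $r$. □

The restriction to evidence drawn from the network is also necessary.

**Example 3** Take a graph on $r$ vertices and a uniform root variable for each vertex. For each edge $\{u,v\}$, add $r^4$ observed children that equal 1 with probability $(1-r^{-3}x_ux_v)/2$. If all arcs are removed, then $w_i\le r^{-6}$, and both sums in (3) are at most $1/r$. So Theorem 4.4 applies for fixed $\varepsilon$ and large $r$.

If all children are observed to equal 1, each additional cut edge multiplies the posterior weight by at least $e^{2r}$. A posterior sample is then a maximum cut with probability at least $1-2^re^{-2r}$. Sampling for this particular evidence is NP-hard. ◇

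## 5 Discussion and Related Work

We have shown that local stability at typical configurations gives polynomial-time inference in positive binary networks, on average over the evidence. We now compare this with other methods.

From van Engelen [10] we take the arc weights, the aim of one evaluation that serves all later queries, and the weighting of posterior errors by the probability of the evidence. His method and that of Kjaerulff [16] return a simpler model with a fixed error. Theorem 4.4 uses the simpler model as a certificate and performs inference in the original. In exchange, it requires the retained arcs to pass an eigenvalue test, whereas exact inference permits retained arcs of any strength.

The sampler is a familiar one. Alternating new data with Markov chain moves is the idea of the resample-move method [11]. The bottleneck mass is related to the $s$-conductance of Lovász and Simonovits [18]. Deducing the success of annealing from such weak inequalities follows Huang, Mohanty, Rajaraman and Wu [15]. The contribution here is to derive the weak inequality from a local condition, through Lemmas 3.3 and 3.4.

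Several earlier results relax worst-case hypotheses. Hayes and Vigoda [13] let one of two coupled chains be typical, but require contraction against every state of the other. Corollary 3.6 concerns two adjacent typical states. The criteria of [3, 4] apply at all configurations, and the spectral condition of Eldan, Koehler and Zeitouni [9] concerns a fixed matrix of pairwise couplings. In Theorem 4.3 the interactions may have any order, and the matrix is unrestricted at atypical configurations. To our knowledge, no earlier general theorem gives posterior sampling from such a hypothesis.

Stronger results are available for particular random models. They include fast mixing for sparse random Ising models [17], and Gibbs sampling and annealing for the Sherrington-Kirkpatrick model [8, 14, 20]. Theorem 4.5 makes the threshold 1 sharp for the class of all networks, not for each model. Polyanskiy and Wu [19] bound conditional mutual information by percolation when independent hidden variables have conditionally independent observations. Their result gives no algorithm, and its setting excludes intermediate hidden layers.

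That the generating configuration is itself a posterior sample is a standard tool in the statistical physics of inference [21]. Bidirectional Monte Carlo [12] uses it to measure the error of a sampler on simulated data. Our theorems use it to obtain conditions that can also be proved from the assessments. For general Markov chains, diagnosing convergence is computationally hard [2].

Three limitations remain. The polynomials are large, particularly the number of samples needed for the static test. Deterministic assessments are excluded. Finally, we have not removed the logarithm from the second condition in (3), so Theorem 4.4 does not give a threshold independent of $n$ for networks of bounded degree.
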